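# Persistent Homology Determines the Generalization Gap of Trajectories at Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological complexities of training trajectories correlate with the generalization gap. Existing theorems give only upper bounds, in which the topology appears next to a mutual information term or a stability parameter. We show that, at equilibrium, the topology accounts for the gap itself. Sort the lifetimes in the degree-0 persistent homology of the trajectory and average their squares with weights $1,1/2,1/3,\dots$. For Gibbs samplers with a weak random perturbation of the objective, this *harmonic lifetime sum* bounds the gap of every iterate from above and from below, with high probability, for every architecture and prior. The two bounds match at every temperature in fixed-design Gaussian regression. For general bounded losses they differ by a factor that we prove optimal, and the error term is optimal as well. No information-theoretic term or test data is involved. The upper bound extends to all algorithms with pure differential privacy. Without the perturbation, we obtain non-asymptotic upper bounds in terms of lifetime sums and positive magnitude, and a lower bound showing that a large lifetime sum certifies overfitting.

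## 1 Introduction

A learning algorithm looks for a parameter $w\in\mathbb R^d$ with small risk $\mathcal R(w):=\mathbb E_{z\sim\mu_z}\ell(w,z)$. It only sees a dataset $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ and the empirical risk $\widehat{\mathcal R}_S(w):=\frac1n\sum_i\ell(w,z_i)$. The cost of this substitution is the *generalization gap*
$$G_S(w):=\mathcal R(w)-\widehat{\mathcal R}_S(w).$$

A line of work started in [2] proposes to read this gap from the geometry of the training trajectory $\mathcal W_T=(w_1,\dots,w_T)$, in particular from its persistent homology [3, 4]. Andreeva, Dupuis, Sarkar, Birdal and Şimşekli [1] brought this program to finite trajectories. Informally, they proved that with probability $1-\zeta$,
$$\max_{k\le T}G_S(w_k)\lesssim\sqrt{\frac{\log(1+n^{\alpha/2}\boldsymbol E_\alpha)+\mathrm{IT}+\log(1/\zeta)}{n}}, \tag{1}$$
where $\boldsymbol E_\alpha$ is a weighted lifetime sum and IT is the total mutual information between data and trajectory. They proved a similar bound for positive magnitude, and observed that both complexities correlate strongly with the gap.

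Bound (1) does not explain this correlation. In the loss pseudometric $\boldsymbol E_\alpha\le T$, so the topological term contributes $O(\sqrt{\log(nT)/n})$. Unless the trajectory is exponentially long, a gap of constant order must be paid for entirely by IT, which is intractable. Such a term is still present in [6]. Tuci et al. [5] remove it under a stability assumption, obtaining bounds in expectation that are informative when the stability parameter is small. To our knowledge, no lower bound is known. This leaves the underlying question open: *does the topology of a trajectory determine its gap?*

We answer it for Gibbs measures, the equilibrium laws of Langevin-type algorithms. Their expected gap equals a multiple of a symmetrized KL information [7], and it has PAC-Bayesian upper bounds computed from training errors at higher temperatures [8]. The closest results to ours are Stein's covariance formula [10] and Watanabe's theory of WAIC [9]. They relate the gap to the posterior variance of the predictions or losses, *on average over datasets*. In high-dimensional nonconvex models that variance need not concentrate, and on a given dataset it can miss the gap by an arbitrarily large factor (Proposition 5.2). The persistence barcode recovers the missing information.

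**Contributions.**

- We introduce the harmonic lifetime sum. For a weakly perturbed Gibbs sampler whose trajectory has lifetimes $e_1\ge e_2\ge\cdots$, we prove that
$$G_S(w_k)\ \approx\ c\cdot\frac{\sum_j e_j^2/j}{2\sum_j 1/j}\qquad\text{for all }k\le T,$$
with error $O(c/\log T)$ (Theorem 3.3). At inverse temperature $\lambda n$, the factor $c$ lies in $[1-e^{-\lambda},e^\lambda-1]$ for losses in $[0,1]$. It equals $4\lambda\sigma^2$ in regression with noise variance $\sigma^2$.
- For unperturbed algorithms, we prove non-asymptotic upper bounds in terms of the two complexities of [1], with no IT term. We also prove a lower bound that needs stationarity but no mixing (Theorem 3.5 and Corollary 3.6).
- We show that no function of the distance matrix can improve the range of $c$ or the order of the error (Section 5).

Complete proofs are in the appendix.

## 2 Technical Background

**Lifetimes.** Consider $T$ points in a pseudometric space, with repetitions allowed. The finite lifetimes of their degree-0 Vietoris–Rips persistent homology are the edge lengths $e_1\ge\dots\ge e_{T-1}\ge0$ of a minimum spanning tree. The graph joining points at distance at most $t$ has $1+\#\{j:e_j>t\}$ connected components. The lifetime sums of [1] are $\boldsymbol E_\alpha:=\sum_je_j^\alpha$.

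**Positive magnitude.** A weighting at scale $s>0$ is a vector $\beta$ with $\sum_l e^{-s\rho(w_k,w_l)}\beta_l=1$ for all $k$. For the pseudometrics below, it exists and is unique once points at distance zero are identified [1]. The positive magnitude is $\mathbf{PMag}(s):=\sum_l(\beta_l)_+$.

**Ghirlanda–Guerra identities.** A random symmetric array $(Q_{kl})_{k,l\ge1}$ satisfies these identities [11] if, for every $m\ge2$,
$$\mathrm{Law}\big(Q_{1,m+1}\mid(Q_{kl})_{k,l\le m}\big)=\frac1m\mathrm{Law}(Q_{12})+\frac1m\sum_{l=2}^m\delta_{Q_{1l}}. \tag{2}$$
In spin glass theory they are enforced by a small Gaussian perturbation [13], and Panchenko proved that they imply ultrametricity [12]. The link between ultrametricity and minimum spanning trees is classical [18]. Appendix A states the results we use.

## 3 Main Theoretical Results

### 3.1 Mathematical setup

**Pseudometrics.** Given functions $f_1,\dots,f_n:\mathbb R^d\to[0,1]$ and $p\in\{1,2\}$, let
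$$D(w,w'):=\frac1n\sum_{i=1}^n|f_i(w)-f_i(w')|^p,\qquad\rho:=D^{1/p}.$$
For $f_i=\ell(\cdot,z_i)$, this is the data-dependent pseudometric $\rho_S^{(p)}$ of [1, 4]. All topological quantities are computed with $\rho$, and all functions and kernels are assumed measurable.

**Algorithms.** An algorithm is described by a probability kernel $S\mapsto P_S$ with values in the laws on $\mathbb R^d$. The Gibbs measure with prior $P_0$ is
$$P_S(dw)\propto e^{-\lambda n\widehat{\mathcal R}_S(w)}P_0(dw). \tag{3}$$

**Definition 3.1 (Regularity).** The kernel is *$\lambda$-regular* if for each $i$ there is a kernel $P_S^{-i}$, not depending on $z_i$, such that for every $S$ the function $\log(dP_S^{-i}/dP_S)$ takes values in an interval of length $\lambda$.

This is a form of the bounded-range condition of [17]. It holds for every algorithm that is $\lambda/2$-differentially private under removal of a sample. It also holds for the Gibbs measure of any surrogate loss with values in $[0,1]$. We consider three settings.

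- **Setting I (regular algorithms).** The loss lies in $[0,1]$, $f_i=\ell(\cdot,z_i)$, $p=1$, and $P_S$ is $\lambda$-regular. Put $c_+:=e^\lambda-1$.
- **Setting II (Gibbs measures).** The loss lies in $[0,1]$, $f_i=\ell(\cdot,z_i)$, $p=2$, and $P_S$ is given by (3). Put $c_-:=1-e^{-\lambda}$ and $c_+:=e^\lambda-1$.
- **Setting III (fixed-design regression).** Here $f_i(w)\in[0,1]$ is the prediction at the $i$-th input. The label is $z_i=f_i^*+\sigma\varepsilon_i$, with $f_i^*\in[0,1]$ and independent standard Gaussians $\varepsilon_i$. The risks are $\widehat{\mathcal R}_S=\frac1n\sum_i(z_i-f_i)^2$ and $\mathcal R=\sigma^2+\frac1n\sum_i(f_i^*-f_i)^2$. We take $p=2$ and $P_S$ as in (3). Put $c_-=c_+:=4\lambda\sigma^2$.

Nothing is assumed about convexity, smoothness, dimension or the prior. We fix an upper bound $\Lambda\ge\lambda$. The letter $C$ denotes constants depending only on $\Lambda$ and, in Setting III, on $\sigma$.

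**Trajectories.** A trajectory is *at equilibrium* for a law $P$ if, given the data and any randomness defining $P$, its points are independent with law $P$. It is *stationary* if each point has law $P$, with arbitrary dependence. Equilibrium describes independent runs of an algorithm, or a Markov chain recorded at intervals longer than its mixing time. If it holds only up to expected total variation $\eta$, the failure probabilities below increase by $\eta$.

### 3.2 A persistent homology formula for the gap

Write $h_m:=\sum_{j=1}^m1/j$, with $h_0:=0$.

**Definition 3.2 (Harmonic lifetime sum).**
$$\boldsymbol H_p:=\frac1{2h_{T-1}}\sum_{j=1}^{T-1}\frac{e_j^p}{j}.$$

Our formula holds after a generic perturbation of the objective, which we now define. Let $B_1,\dots,B_n$ be independent Brownian motions if $p=1$. If $p=2$, let $B_i(t)=tg_i$ with independent standard Gaussians $g_i$. Set
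$$X(w):=\frac1{\sqrt n}\sum_{i=1}^n\Big(B_i(f_i(w))-\tfrac12B_i(1)\Big).$$
Given $S$, we have $\mathbb E(X(w)-X(w'))^2=D(w,w')$ and $\mathbb EX(w)^2\le1/4$. For $r\ge1$, let $U_r$ be a centered Gaussian process with covariance $e^{-rD(w,w')}$. Let $x_0,x_1,\dots$ be uniform on $[1,2]$. All these objects are independent given $S$. For $\omega\ge1$, define
$$Y:=\omega^3x_0X+\omega^2\sum_{r\ge1}2^{-r}x_rU_r,\qquad\widetilde P_S(dw)\propto e^{Y(w)}P_S(dw). \tag{4}$$
The standard deviation of $Y(w)$ is at most $2\omega^3$, and $\omega$ may diverge as slowly as we wish. By comparison, the exponent in (3) is on the scale $\lambda n$.

**Theorem 3.3.** *Fix $T\ge2$, $\zeta\in(0,1)$, and a sequence $\omega=\omega_n\to\infty$ with $\omega_n\le n^{1/15}$. There is $n_0$, depending only on these, on $\Lambda$, and on $\sigma$ in Setting III, with the following property. Let $n\ge n_0$ and $\lambda\in[1/\omega_n,\Lambda]$, and let the trajectory be at equilibrium for $\widetilde P_S$. Then, with probability at least $1-\zeta$,*
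$$\max_{k\le T}G_S(w_k)\le c_+\Big(\boldsymbol H_p+\frac{\log(4/\zeta)}{\log T}\Big)\qquad\text{in Settings I, II and III,}$$
$$\min_{k\le T}G_S(w_k)\ge c_-\Big(\boldsymbol H_p-\frac{\log(4/\zeta)}{\log T}\Big)\qquad\text{in Settings II and III.}$$

In Setting III this is an asymptotic identity at every temperature. For the Bayesian posterior, $\lambda=1/(2\sigma^2)$, it says that the gap is the average of the squared lifetimes with weights $1/j$, whether or not the model is well specified. In Setting II it determines the gap up to the factor $c_+/c_-=e^\lambda$, and becomes an identity as $\lambda\to0$. For the 01-loss, the $e_j^2$ are exactly the lifetimes in the 01-pseudometric used in the experiments of [1].

*Proof (sketch).* Let $\bar V$ be half the mean of $D$ between two samples of $\widetilde P_S$, averaged over the Gaussian processes but *not over the dataset*. We show that the gap and $\boldsymbol H_p$ are both governed by $\bar V$.

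First, $\bar V$ is a slope of a free energy, and one data point can move that free energy only by a bounded amount. This turns the usual leave-one-out relation between gap and variance, valid in expectation, into a statement about the observed dataset.

Second, (2) forces the connected components at scale $t$ to evolve as a Chinese restaurant process. Their number $K$ satisfies
$$h_{K-1}=\mathbb P(D>t)\,h_{T-1}+O_P(1).$$
Integrating over $t$ gives $\boldsymbol H_p=\bar V+O_P(1/\log T)$. See Appendices B.2–B.4. ∎

In this regime nothing is lost by using only homology of degree 0. This is a direct consequence of Panchenko's theorem.

**Proposition 3.4.** *Under the conditions of Theorem 3.3, the longest Vietoris–Rips bar of $\mathcal W_T$ in degrees at least one tends to $0$ in probability as $n\to\infty$.*

### 3.3 Non-asymptotic bounds with lifetime sums and positive magnitude

We now remove the perturbation and the limit in $n$. The role of $\boldsymbol H_p$ is taken by a soft Gaussian complexity, which is again a function of the distance matrix:
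$$\boldsymbol F_p:=\frac2{\log T}\,\mathbb E_X\log\frac1T\sum_{k=1}^Te^{\sqrt{\log T}\,X(w_k)}.$$

**Theorem 3.5.** *Let $\zeta\in(0,1)$ and $y:=\log\frac{3+(\log T)^2/\lambda}{\zeta}$. Assume $10y\le\log T\le\lambda\sqrt n$, and put $\epsilon:=C\sqrt{y/\log T}$. Each of the following holds with probability at least $1-\zeta$.*

1. *In Settings I and II, if the trajectory is at equilibrium for $P_S$, then $G_S(w_T)\le c_+(\boldsymbol F_p+\epsilon)$.*
2. *In Setting II, if the trajectory is stationary for $P_S$, then $\max_kG_S(w_k)\ge c_-(\boldsymbol F_2-\epsilon)$.*

**Corollary 3.6.** *In Setting I, on the event of part 1, we have for all $r,s>0$ and $\alpha\in(0,1]$,*
$$G_S(w_T)\le c_+\Big(r+\sqrt{\tfrac{2\log(1+2r^{-\alpha}\boldsymbol E_\alpha)}{\log T}}+\epsilon\Big),$$
$$G_S(w_T)\le c_+\Big(\tfrac{\log\mathbf{PMag}(s)}s+\sqrt{\tfrac{2\log\mathbf{PMag}(s)}{\log T}}+\epsilon\Big).$$
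*In Setting II, on the event of part 2 and with a larger constant in $\epsilon$,*
$$\max_{k\le T}G_S(w_k)\ge c_-\Big(\frac{\boldsymbol E_2}{2T}-\epsilon\Big).$$

The last inequality applies to consecutive iterates of a stationary chain, however slowly it mixes. Upper bounds do require some mixing, since a chain that never moves has trivial topology whatever its gap.

## 4 Computational Considerations

**Computation of $\boldsymbol H_p$.** It uses the same spanning tree as $\boldsymbol E_\alpha$, followed by a sort. Given the values $f_i(w_k)$, the cost is $O(nT^2)$. The complexity $\boldsymbol F_p$ is an expectation over a $T$-dimensional Gaussian vector and can be evaluated by Monte Carlo.

**Subsampling.** Changing every entry of $D$ by at most $\eta$ changes $\boldsymbol H_p$ by at most $\eta/2$. By Hoeffding's inequality, using $b$ random indices instead of all $n$ therefore costs at most $\sqrt{\log(T^2/\zeta)/(8b)}$, with probability $1-\zeta$.

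## 5 Analysis on Solvable Models

We examine Theorem 3.3 on two families of problems in Setting II, with the 01-loss and fixed $\lambda$. Trajectories are at equilibrium for $\widetilde P_S$.

**Proposition 5.1 (The constants are optimal).** *For each $t\in(0,1)$ there is a sequence of problems such that, in probability,*
$$\boldsymbol H_2\to t(1-t),\qquad G_S(w_k)\to\frac{c_+t(1-t)}{1+c_+t}.$$
*The laws of the distance matrices for $t$ and $1-t$ are at total variation distance $o(1)$.*

The ratio of the two limits tends to $c_+$ as $t\to0$ and to $c_-$ as $t\to1$. Hence no function of the distance matrix can locate the gap within a factor smaller than $e^\lambda$.

**Proposition 5.2 (The rate is optimal, and the variance fails).** *Fix $T\ge2$. There is a sequence of problems in which $G_S(w_1)\ge c_-/(128h_{T-1})$ with probability tending to one, while for large $n$:*

1. *with probability at least $2/3$, $w_1=\dots=w_T$;*
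2. *with probability at least $1/2$, $\frac1n\sum_i\mathrm{Var}_{\widetilde P_S}(f_i)\le2/(T-1)$.*

A constant loss also gives a zero distance matrix, and has zero gap. So every function of the distance matrix makes an error of order $\lambda/\log T$ on one of the two problems.

The quantity in part 2 is the exact posterior variance used by WAIC. By Lemma B.1, the importance-weighted leave-one-out estimate of the gap is at most $c_+$ times this quantity. Both therefore underestimate the gap by a factor of order $T/\log T$, which is arbitrarily large. Theorem 3.3, applied to a longer trajectory of the same problem, recovers the correct order.

## 6 Conclusion

For weakly perturbed Gibbs samplers, the degree-0 barcode of one trajectory determines the generalization gap, exactly in regression and up to an optimal factor for bounded losses. The topology enters at leading order and no information-theoretic term remains.

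**Limitations & future work.** Our upper bounds require equilibrium, which a chain may take exponentially long to reach. We prove nothing for plain SGD or Adam, and we report no experiments. Theorem 3.3 concerns the perturbed algorithm, and its threshold $n_0$ comes from a compactness argument. The error $1/\log T$ decays slowly, although it is optimal in the worst case. It would be interesting to know whether harmonic weights also improve the correlations observed far from equilibrium.

# Appendix

Appendix A collects the known results that we use. Appendix B contains the proofs.

## A Additional technical background

Let $Y$ be a measurable centered Gaussian process with variances at most $v$. Let $\nu$ be a finite measure of total mass $|\nu|>0$, and put $\Phi:=\log\int e^Yd\nu$. Write $\langle\cdot\rangle$ for the average over independent samples $w_1,w_2,\dots$ from the law proportional to $e^Y\nu$. The following facts are standard; see [13, Chapter 1] and [19].

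- **(G1) Jensen's inequality.** $\log|\nu|\le\mathbb E\Phi\le\log|\nu|+v/2$.
- **(G2) Gaussian concentration.** $\mathbb Ee^{t(\Phi-\mathbb E\Phi)}\le e^{t^2v/2}$ for all $t$. In particular $\mathrm{Var}\,\Phi\le v$.
- **(G3) Integration by parts.** Suppose $Y=tU+Y'$, where $U$ has bounded covariance $c$ and is independent of $Y'$. For bounded deterministic $F(w_1,\dots,w_m)$,
$$\mathbb E\langle FU(w_1)\rangle=t\,\mathbb E\Big\langle F\Big(\sum_{l\le m}c(w_1,w_l)-m\,c(w_1,w_{m+1})\Big)\Big\rangle.$$
- **(G4) Comparison.** For finitely supported $\nu$, $\mathbb E\Phi$ is nondecreasing in the increments $\mathbb E(Y(w)-Y(w'))^2$.

**Theorem A.1 ([12, Theorem 1], with the representation of [14]).** *Let $(Q_{kl})_{k,l\ge1}$ be a random positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. If (2) holds, then $Q_{12}\ge\min(Q_{13},Q_{23})$ almost surely.*

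## B Omitted proofs of the theoretical results

For a probability measure $\nu$, write $\nu(f):=\int f\,d\nu$ and $V(\nu):=\frac12\iint D\,d\nu\,d\nu$. We always have $0\le V(\nu)\le1/4$.

### B.1 Warm-up: two elementary lemmas

The first lemma is the familiar mechanism behind leave-one-out and privacy arguments.

**Lemma B.1.** *Let $f$ take values in $[0,1]$, let $\nu$ and $\nu'\propto e^g\nu$ be probability measures, and put $m_p:=\frac12\iint|f(w)-f(w')|^pd\nu\,d\nu$.*

1. *If $g$ takes values in an interval of length $\lambda$, then $\nu'(f)-\nu(f)\le(e^\lambda-1)m_1$.*
2. *If $g=\lambda f$, then $(1-e^{-\lambda})m_2\le\nu'(f)-\nu(f)\le(e^\lambda-1)m_2$.*

*Proof.* If $\nu(A)=t$, then $\nu'(A)\le e^\lambda t/(1-t+e^\lambda t)$, so $\nu'(A)-t\le(e^\lambda-1)t(1-t)$. Take $A=\{f>u\}$ and integrate over $u\in[0,1]$. This proves part 1, since the integral of $t(1-t)$ is $m_1$.

For part 2, let $\psi(u):=\log\nu(e^{uf})$. Then $\psi''(0)=m_2$ and $|\psi'''|\le\psi''$. Hence $e^{-u}m_2\le\psi''(u)\le e^um_2$ for $u\ge0$. Integrate over $[0,\lambda]$. ∎

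The second lemma is a variant of Chatterjee's argument [16].

**Lemma B.2.** *Let $F(S)$ be bounded and change by at most $c$ when one sample is replaced. Suppose $F\le\frac1n\sum_i\xi_i$, where $|\xi_i|\le1$ and $\mathbb E[\xi_i\mid(z_j)_{j\ne i}]=0$. Then $\mathbb P(F>2\sqrt{cy})\le e^{-y}$ for all $y>0$.*

*Proof.* Obtain $F_i$ from $F$ by replacing $z_i$ with a fixed point and subtracting $c$. Then $F-2c\le F_i\le F$, so for $t\ge0$,
$$\mathbb EFe^{tF}\le\frac1n\sum_i\mathbb E\,\xi_i(e^{tF}-e^{tF_i})\le2ct\,\mathbb Ee^{tF}.$$
Integrating gives $\mathbb Ee^{tF}\le e^{ct^2}$, and Markov's inequality concludes. ∎

### B.2 The gap as a slope of the free energy

Fix $1\le L\le\lambda\sqrt n$, and put $\kappa:=\lambda/\sqrt L$ and $\theta:=\lceil L/\kappa\rceil$. Then
$$L/\theta\le\kappa,\qquad\theta/n\le C\kappa,\qquad\sqrt{L/n}\le\kappa,\qquad\lambda/C\le c_\pm\le C\lambda. \tag{5}$$

We divide the parameters into $J\le C\theta^2$ cells, indexed by $q$, on which the gap is nearly constant.

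- In Settings I and II, let $q=(a,b)$ range over $\{0,1/\theta,\dots,1\}^2$. Put $\gamma_q:=b-a$, $\Gamma:=G_S$ and $d_q:=|\widehat{\mathcal R}_S-a|+|\mathcal R-b|$.
- In Setting III, let $q=\gamma_q$ range over $\theta^{-1}\mathbb Z\cap[-4\sigma-1,4\sigma+1]$. Put $\Gamma:=\frac{2\sigma}n\sum_i\varepsilon_if_i$ and $d_q:=|\Gamma-\gamma_q|$. Expanding the squares shows that $G_S-\Gamma$ does not depend on $w$ and is $O_P(n^{-1/2})$.

Assign each $w$ to a cell $A_q$ minimizing $d_q(w)$, and let $\nu_q:=e^{-\theta d_q}P_S$. Then $\theta d_q\le1$ on $A_q$, so
$$\mathbf 1_{A_q}P_S\le e\,\nu_q,\qquad|\Gamma-\gamma_q|\le1/\theta\ \text{ on }A_q. \tag{6}$$
In Setting III, (6) holds on the event $\sum_i\varepsilon_i^2\le4n$, whose probability tends to one.

Define the free energies
$$\phi(\tau):=\mathbb E_X\log\int e^{\sqrt\tau X}dP_S,\qquad\phi_q(\tau):=\mathbb E_X\log\int e^{\sqrt\tau X}d\nu_q\le\phi(\tau).$$
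Let $\nu_{q,\tau}$ be the probability measure proportional to $e^{\sqrt\tau X}\nu_q$. By (G3), $\phi_q'(\tau)=\frac12\mathbb E_XV(\nu_{q,\tau})$.

The next proposition is the main step. It holds for the observed dataset, with no averaging over $S$.

**Proposition B.3.** *Fix $0\le\tau_1<\tau_2\le L$ and $y\ge1$. Put $\Delta:=\tau_2-\tau_1$ and $v_q:=2(\phi_q(\tau_2)-\phi_q(\tau_1))/\Delta$. With probability at least $1-2Je^{-y}$, every $q$ with $\phi_q(0)\ge-2L$ satisfies*
$$\gamma_q\le c_+\big(v_q+C\sqrt{y/\Delta}\big)$$
*and, in Settings II and III,*
$$\gamma_q\ge c_-\big(v_q-C\sqrt{y/\Delta}\big).$$

*Proof.* Fix $q$ and write $\nu=\nu_{q,\tau}$. Let $\mathsf A$ denote the average over $X$ and over $\tau$ uniform in $[\tau_1,\tau_2]$, so that $v_q=\mathsf AV(\nu)$. By Jensen's inequality and (G1),
$$\theta\,\mathbb E_X\nu(d_q)\le\mathbb E_X\log\nu(e^{\theta d_q})=\phi(\tau)-\phi_q(\tau)\le L/8+|\phi_q(0)|.$$
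Hence
$$\mathsf A\nu(d_q)\le\mathcal E:=\kappa+|\phi_q(0)|/\theta. \tag{7}$$

*Settings I and II.* In Setting II take $P_S^{-i}\propto e^{\lambda f_i}P_S$. Let $\nu^i\propto e^{\sqrt\tau X-\theta d_q}P_S^{-i}$. Define $\tilde\nu^i$ in the same way, after deleting the $i$-th summand from both $X$ and $\widehat{\mathcal R}_S$. Then $\tilde\nu^i$ does not depend on $z_i$, so
$$\xi_i:=\mathsf A\tilde\nu^i(\mathcal R-f_i)$$
satisfies the conditions on $\xi_i$ in Lemma B.2.

The exponents defining $\nu^i$ and $\tilde\nu^i$ differ uniformly by at most
$$\eta_i:=\theta/n+\sqrt{L/n}\,\sup_{t\in[0,1]}|B_i(t)-B_i(1)/2|,$$
and $\mathbb E\eta_i\le C\kappa$ by (5). Interpolating between the exponents shows that the two means of any $[-1,1]$-valued function differ by at most $\eta_i$. Moreover,
$$\nu^i(\mathcal R-f_i)=\gamma_q+\nu^i(\mathcal R-b)+\nu(a-f_i)-\big(\nu^i(f_i)-\nu(f_i)\big).$$
The second term is at most $e^\lambda\nu(d_q)$ in absolute value, because $\nu^i\le e^\lambda\nu$. The average over $i$ of the third term is $\nu(a-\widehat{\mathcal R}_S)$. By (7),
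$$\Big|\frac1n\sum_i\xi_i-\gamma_q+\mathsf A\frac1n\sum_i\big(\nu^i(f_i)-\nu(f_i)\big)\Big|\le C_0\mathcal E$$
for a constant $C_0$. Define
$$F_+:=\gamma_q-c_+v_q-C_0\mathcal E,\qquad F_-:=c_-v_q-\gamma_q-C_0\mathcal E.$$
Lemma B.1 gives $F_+\le\frac1n\sum_i\xi_i$ and, in Setting II, $F_-\le-\frac1n\sum_i\xi_i$.

If $S$ and $S'$ differ only in $z_i$, both $P_S$ and $P_{S'}$ are within a factor $e^{\pm\lambda}$ of the same measure $P_S^{-i}$. So for $\tau\le L$, the value $\phi_q(\tau)$ changes by at most $2\lambda+2\mathbb E\eta_i\le C\lambda$. By (5), $F_\pm$ changes by at most
$$C\lambda^2/\Delta+C\lambda/\theta\le C\lambda^2/\Delta.$$
By Lemma B.2, each relevant bound $F_\pm\le C\lambda\sqrt{y/\Delta}$ fails with probability at most $e^{-y}$.

*Setting III.* Let $\partial_i:=\partial/\partial\varepsilon_i$ and $u_i:=\mathsf A\nu(f_i)\in[0,1]$. The exponent defining $\nu$ has derivative $2\lambda\sigma f_i+O(\theta/n)$ in $\varepsilon_i$, up to a term not depending on $w$. Thus $u_i$ and $\phi_q(\tau)$ are Lipschitz in $\varepsilon$, with
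$$\partial_iu_i=2\lambda\sigma\,\mathsf A\mathrm{Var}_\nu(f_i)+O(\kappa),\qquad|\partial_i\phi_q(\tau)|\le C\lambda.$$
Since $\frac{2\sigma}n\sum_i\varepsilon_iu_i=\mathsf A\nu(\Gamma)$, (7) gives, for a suitable $C_0$,
$$F_\pm\le\pm\frac{2\sigma}n\sum_i(\varepsilon_iu_i-\partial_iu_i).$$
Also $|\partial_iF_\pm|\le C\lambda^2/\Delta$. For $t\ge0$, Gaussian integration by parts yields
$$\mathbb EF_\pm e^{tF_\pm}\le\pm\frac{2\sigma t}n\sum_i\mathbb E\,u_i(\partial_iF_\pm)e^{tF_\pm}\le\frac{C\lambda^2t}\Delta\,\mathbb Ee^{tF_\pm}.$$
The same tail bound follows, as in Lemma B.2.

In all settings, $\phi_q(0)\ge-2L$ implies $\mathcal E\le3\kappa\le3\lambda/\sqrt\Delta$. A union bound over $q$ completes the proof. ∎

### B.3 The barcode of the perturbed trajectory

Here and in B.4, consider an arbitrary sequence of problems as in Theorem 3.3, with $n\to\infty$. Let $\mathbb E'$ denote expectation over the Gaussian processes, given $S$ and $x=(x_r)_{r\ge0}$. Put
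$$\bar V:=\mathbb E'V(\widetilde P_S).$$

Let $\mathcal K$ be the set of laws of symmetric, permutation-invariant arrays $(D_{kl})$ with entries in $[0,1]$ and zero diagonal, such that $Q:=(e^{-D_{kl}})$ is positive semidefinite. This set is compact in the weak topology. Let $\mathcal G\subset\mathcal K$ consist of the laws satisfying (2). Let $\mathcal L_n\in\mathcal K$ be the law, given $(S,x)$, of $(D(w_k,w_l))$ for an infinite sample from $\widetilde P_S$.

The next lemma is the standard perturbation argument [13, Chapter 3], carried out conditionally on the dataset.

**Lemma B.4.** *For every open set $\mathcal U$ with $\mathcal G\subset\mathcal U\subset\mathcal K$, we have $\mathbb P(\mathcal L_n\in\mathcal U)\to1$.*

*Proof.* Fix $r\ge1$, the dataset, and all coordinates of $x$ except $x_r=t\in[0,3]$. Put
$$\psi(t):=\omega^{-4}\log\int e^YdP_S,\qquad\bar\psi:=\mathbb E'\psi,\qquad Z:=\omega^{-2}2^{-r}U_r.$$
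Then $\psi'=\langle Z\rangle$ and $\psi''=\omega^4\langle(Z-\langle Z\rangle)^2\rangle$. By (G3), $\bar\psi'=4^{-r}t\,\mathbb E'\langle1-Q_{12}^r\rangle\in[0,1]$. Therefore
$$\int_1^2\mathbb E'\langle(Z-\langle Z\rangle)^2\rangle\,dt\le\omega^{-4}.$$
By (G2), $\mathbb E'|\psi-\bar\psi|\le C/\omega$. For $t\in[1,2]$ and $0<\eta\le1$, convexity gives
$$|\psi'(t)-\bar\psi'(t)|\le\bar\psi'(t+\eta)-\bar\psi'(t-\eta)+\frac1\eta\sum_{u\in\{t,t\pm\eta\}}|\psi(u)-\bar\psi(u)|.$$
Taking $\eta=\omega^{-1/2}$ and combining these estimates,
$$\int_1^2\mathbb E'\big\langle|Z-\mathbb E'\langle Z\rangle|\big\rangle\,dt\le C\omega^{-1/2}. \tag{8}$$

For a monomial $F$ in $(Q_{kl})_{k,l\le m}$, define the continuous function on $\mathcal K$
$$\mathrm{def}_{F,m,r}:=m\,\mathbb EFQ_{1,m+1}^r-\mathbb EF\;\mathbb EQ_{12}^r-\sum_{l=2}^m\mathbb EFQ_{1l}^r.$$
By (G3),
$$\mathbb E'\langle FZ(w_1)\rangle-\mathbb E'\langle F\rangle\,\mathbb E'\langle Z\rangle=-4^{-r}x_r\,\mathrm{def}_{F,m,r}(\mathcal L_n).$$
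By (8), each $\mathrm{def}_{F,m,r}(\mathcal L_n)$ tends to zero in probability. By polynomial approximation, the common zero set of these functions is $\mathcal G$. By compactness, some finite sum of their absolute values is bounded away from zero on $\mathcal K\setminus\mathcal U$. ∎

For a law $\mathcal L\in\mathcal K$, put $\bar V(\mathcal L):=\frac12\mathbb ED_{12}$, so that $\bar V=\bar V(\mathcal L_n)$. The numbers $e_j^p$ are the sorted edge weights of a minimum spanning tree for $(D_{kl})_{k,l\le T}$. Thus $\boldsymbol H_p$ is a continuous function of the array.

**Lemma B.5.** *Under any $\mathcal L\in\mathcal G$,*
$$\mathbb E\exp\big(\pm h_{T-1}(\boldsymbol H_p-\bar V(\mathcal L))\big)\le e^{\pi^2/24}.$$

*Proof.* Fix $t\in[0,1]$ and put $\alpha=\alpha(t):=\mathbb P(D_{12}>t)$. By Theorem A.1, $D_{kl}\le t$ is almost surely an equivalence relation. Let $K_m=K_m(t)$ be its number of classes on $\{1,\dots,m\}$.

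Condition on the first $m$ points. By (2) and permutation invariance, the point $m+1$ joins a given class of size $j$ with probability
$$\frac{1-\alpha}m+\frac{j-1}m=\frac{j-\alpha}m.$$
This is the classical Chinese restaurant rule [13, 15]. Summing over the classes,
$$\mathbb P\big(K_{m+1}=K_m+1\mid(D_{kl})_{k,l\le m}\big)=\alpha K_m/m. \tag{9}$$
For $m=1$ this holds by the definition of $\alpha$. By induction, for $|u|\le1/2$,
$$\mathbb E\prod_{j=1}^{K_T-1}\Big(1+\frac uj\Big)=\prod_{m=1}^{T-1}\Big(1+\frac{u\alpha}m\Big)\le e^{u\alpha h_{T-1}}.$$
Put $M(t):=h_{K_T(t)-1}-\alpha(t)h_{T-1}$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain $\mathbb Ee^{\pm M(t)/2}\le e^{\pi^2/24}$.

Finally, $K_T(t)-1=\#\{j:e_j^p>t\}$, so
$$\int_0^1h_{K_T(t)-1}\,dt=\sum_j\frac{e_j^p}j,\qquad\int_0^1\alpha(t)\,dt=2\bar V(\mathcal L).$$
Hence $h_{T-1}(\boldsymbol H_p-\bar V(\mathcal L))=\frac12\int_0^1M(t)\,dt$, and Jensen's inequality concludes. ∎

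*Proof of Proposition 3.4.* Let $\rho^*(w_k,w_l)$ be the longest edge on the spanning tree path from $w_k$ to $w_l$. Then $\rho^*\le\rho$ satisfies the ultrametric inequality, and $\rho^*=\rho$ whenever $\rho$ does. The quantity $\eta:=\max(\rho-\rho^*)$ is a bounded continuous function of the array, and it vanishes almost surely under every law in $\mathcal G$. By Lemma B.4, $\mathbb E\eta\to0$.

At each scale $t$ we have $\mathrm{VR}_\rho(t)\subset\mathrm{VR}_{\rho^*}(t)\subset\mathrm{VR}_\rho(t+\eta)$. The middle complex is a disjoint union of simplices. So all bars of positive degree have length at most $\eta$. ∎

### B.4 Proof of Theorem 3.3

**Lemma B.6.** *We have $G_S(w_1)\le c_+(\bar V+o_P(1))$. In Settings II and III, also $G_S(w_1)\ge c_-(\bar V-o_P(1))$.*

*Proof.* Use B.2 with $L:=9\omega^6$, which is at most $\lambda\sqrt n$ for large $n$. Put
$$y:=\log(J\omega)=O(\log\omega),\qquad t_\pm:=x_0\pm1/\omega,\qquad\tau_0:=\omega^6x_0^2,\qquad\tau_\pm:=\omega^6t_\pm^2.$$
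Then $|\tau_\pm-\tau_0|\ge\omega^5$.

*The slopes of $\phi$.* Let $\Theta(t):=\omega^{-6}\mathbb E'\log\int e^YdP_S$, viewed as a function of $x_0=t\in[0,3]$. It is convex. By (G3), $0\le\Theta'\le1$ and $\Theta'(x_0)=x_0\bar V$. Averaging over $x_0$ gives $\mathbb E[\Theta'(t_+)-\Theta'(t_-)]\le2/\omega$, so $\Theta'(t_\pm)=x_0\bar V+o_P(1)$.

The second term of $Y$ has variance at most $\frac43\omega^4$. By (G1), applied conditionally on $X$, it changes any expected free energy by at most $\omega^4$. In particular, $|\omega^6\Theta(t)-\phi(\omega^6t^2)|\le\omega^4$. Therefore
$$\frac{2(\phi(\tau_\pm)-\phi(\tau_0))}{\tau_\pm-\tau_0}=\bar V+o_P(1). \tag{10}$$

*The cell of $w_1$ nearly attains $\phi$.* Let $A_q$ be this cell. With probability at least $1-1/\omega$, we have $\widetilde P_S(A_q)\ge e^{-y}$. Then (6) gives
$$\log\int e^Yd\nu_q\ge\log\int e^YdP_S-1-y.$$
By (G2) and a union bound over the $J+1$ measures, all such logarithms are within $C\omega^3\sqrt y$ of their $\mathbb E'$-means, with probability tending to one. Removing the second term of $Y$, we get
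$$\phi_q(\tau_0)\ge\phi(\tau_0)-C\omega^4. \tag{11}$$
In particular, $\phi_q(0)\ge\phi_q(\tau_0)-L/8\ge-2L$ for large $n$.

*Conclusion.* Since $\phi_q\le\phi$ everywhere, (10) and (11) show that
$$v_q\le\bar V+o_P(1)\ \text{ on }[\tau_0,\tau_+],\qquad v_q\ge\bar V-o_P(1)\ \text{ on }[\tau_-,\tau_0].$$
Apply Proposition B.3 to these two intervals, conditionally on $x$, which is independent of $S$. The failure probability is at most $4/\omega$, and $\sqrt{y/\Delta}\to0$. Finally, $G_S(w_1)-\gamma_q=o_P(\lambda)$ by (5) and (6). ∎

*Proof of Theorem 3.3.* Put $\epsilon':=\log(4/\zeta)/h_{T-1}$, and let
$$\mathcal U:=\big\{\mathcal L\in\mathcal K:\ \mathcal L\big(|\boldsymbol H_p-\bar V(\mathcal L)|\ge\epsilon'\big)<0.8\,\zeta\big\}.$$
This set is open by the portmanteau theorem. It contains $\mathcal G$ by Lemma B.5 and Markov's inequality, because $e^{\pi^2/24}/2<0.8$. By Lemma B.4,
$$\limsup_n\mathbb P(|\boldsymbol H_p-\bar V|\ge\epsilon')\le0.8\,\zeta.$$

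Lemma B.6 applies to each of the $T$ iterates. Its $o_P(1)$ terms are absorbed by the strict inequality $h_{T-1}>\log T$. So the asserted bounds hold with probability at least $1-\zeta$ for all large $n$.

The sequence of problems was arbitrary, so $n_0$ can be chosen uniformly. Otherwise, counterexamples with $n\to\infty$ would form a sequence contradicting what we have proved. ∎

### B.5 Proofs of the non-asymptotic bounds

Put $L:=\log T$ and $\widehat W:=\frac1T\sum_ke^{\sqrt LX(w_k)}$, so that $\boldsymbol F_p=\frac2L\mathbb E_X\log\widehat W$.

*Proof of Theorem 3.5.* Here $J=(\theta+1)^2\le(3+L^2/\lambda)^2$. Put $y':=\log(10J/\zeta)$, so that $1+y'\le6y\le L$. Apply Proposition B.3 on $[0,L]$ with parameter $y'$. It fails with probability at most $\zeta/5$.

*Part 1.* Except with probability $\zeta/10$, the cell $A_q$ of $w_T$ has $P_S$-mass at least $e^{-y'}$. Then $\phi_q(0)\ge-1-y'$, and
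$$Lv_q/2\le\phi(L)+1+y'.$$

It remains to compare $\phi(L)$ with its empirical version. Let $W:=\int e^{\sqrt LX}dP_S$. By independence of the iterates,
$$\mathbb E(\widehat W-W)^2\le e^{L/2}/T=T^{-1/2}.$$
Except with probability $16T^{-1/2}\le\zeta/10$, we therefore have $\mathbb E_X(\widehat W-W)^2\le1/16$, and so $\mathbb P_X(|\widehat W-W|>1/2)\le1/4$.

By Jensen's inequality, $W\ge e^{\sqrt LP_S(X)}$, so $\mathbb P_X(W\ge1)\ge1/2$. Hence $\mathbb P_X(\widehat W\ge W/2)\ge1/4$. By (G2), both $\log W$ and $\log\widehat W$ have variance at most $L/4$ under $\mathbb P_X$. Chebyshev's inequality now gives
$$\mathbb E_X\log\widehat W\ge\phi(L)-\log2-4\sqrt L.$$
Thus $v_q\le\boldsymbol F_p+C\sqrt{y/L}$. Proposition B.3 and (6) give the claim.

*Part 2.* By a union bound, except with probability $\zeta/10$, every visited cell has mass at least $e^{-y'}/T$. Each visited cell then satisfies $\phi_q(0)\ge-2L$.

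Let $W_q:=\int e^{\sqrt LX}d\nu_q$, and let $\widehat W_q$ be the part of $\widehat W$ coming from iterates in $A_q$. By stationarity and (6), $\mathbb E[\widehat W_q/W_q]\le e$. Except with probability $\zeta/10$, it follows that $\mathbb E_X\sum_q\widehat W_q/W_q\le e^{1+y'}$. Now
$$\widehat W\le\max_{q\text{ visited}}W_q\cdot\sum_q\widehat W_q/W_q.$$
Take logarithms, and use (G2) for the maximum and Jensen's inequality for the sum:
$$\mathbb E_X\log\widehat W\le\max_{q\text{ visited}}\phi_q(L)+\sqrt{\tfrac12L\log J}+1+y'.$$
Since $\phi_q(L)\le Lv_q/2$, some visited cell has $v_q\ge\boldsymbol F_2-C\sqrt{y/L}$. Proposition B.3 and (6) give the claim. ∎

*Proof of Corollary 3.6.* Suppose that $b,b_1,\dots,b_T$ are probability measures on the trajectory with
$$\mathrm{KL}(b_k\|b)\le A,\qquad b_k\big(D(w_k,\cdot)\big)\le r\qquad\text{for all }k.$$
For $t>0$, the variational formula for relative entropy gives $t\,b_k(X)\le A+\log b(e^{tX})$. Using (G1) and optimizing in $t$, we get $\mathbb E\max_kb_k(X)\le\sqrt{A/2}$. Each $X(w_k)-b_k(X)$ has variance at most $r$. A second use of (G1) gives
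$$\boldsymbol F_p\le r+\sqrt{2A/L}. \tag{12}$$

*Lifetime sums, $p=1$.* Take a maximal set of $N$ iterates at mutual distances greater than $r$. Let $b$ be uniform on it, and let $b_k$ be the point mass at its nearest point to $w_k$. Then (12) holds with $A=\log N$. Since $\rho^\alpha$ is a pseudometric, shortcutting a tour around the spanning tree gives $Nr^\alpha\le2\boldsymbol E_\alpha$ when $N\ge2$. So $N\le1+2r^{-\alpha}\boldsymbol E_\alpha$.

*Positive magnitude, $p=1$.* As in [1], the positive part of the weighting satisfies
$$Z_k:=\sum_le^{-s\rho(w_k,w_l)}(\beta_l)_+\ge1.$$
Take $b\propto\beta_+$ and $b_k\propto e^{-s\rho(w_k,\cdot)}\beta_+$. Then
$$\mathrm{KL}(b_k\|b)+s\,b_k(\rho(w_k,\cdot))=\log\frac{\mathbf{PMag}(s)}{Z_k}\le\log\mathbf{PMag}(s).$$
So (12) holds with $A=\log\mathbf{PMag}(s)$ and $r=A/s$.

*Lower bound, $p=2$.* Put $j:=\lceil T/L\rceil$ and $v:=e_j^2/2\le1/2$. Since $\boldsymbol E_2\le j-1+Te_j^2$, we have $v\ge\boldsymbol E_2/(2T)-1/(2L)$.

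Deleting the $j$ longest edges of the spanning tree leaves $j+1$ components at mutual distances at least $e_j$. Keep one point from each. By (G4), with independent standard Gaussians $g_k$,
$$\mathbb E_X\log\widehat W\ge-\log L+\frac{Lv}2+\mathbb E\log M,\qquad M:=\frac1{j+1}\sum_{k=1}^{j+1}e^{\sqrt{Lv}\,g_k-Lv/2}.$$
The variable $M$ has mean $1$ and variance at most $L/\sqrt T\le1/8$, so $\mathbb P(M\ge1/2)\ge1/2$. By (G2), $\mathrm{Var}\log M\le L/2$, whence $\mathbb E\log M\ge-\log2-\sqrt{2L}$. Therefore $\boldsymbol F_2\ge\boldsymbol E_2/(2T)-C/\sqrt L$. ∎

### B.6 Proofs for the solvable models

By Jensen's inequality, $d\widetilde P_S/dP_S\le e^{Y-P_S(Y)}$. Hence, for every set $A$ of pairs depending only on $S$,
$$\mathbb E'\widetilde P_S^{\otimes2}(A)\le e^{C\omega^6}P_S^{\otimes2}(A). \tag{13}$$
Since $\omega^6=o(n)$, events of exponentially small probability remain negligible after the perturbation.

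*Proof of Proposition 5.1.* Let $z$ be uniform on $\{1,\dots,n^3\}$, let $w\in\{0,1\}^{n^3}$, and let $\ell(w,z)=w_z$. Under the prior, let the coordinates be independent with mean $t':=e^\lambda t/(1+c_+t)$.

With probability tending to one, the $z_i$ are distinct. The coordinates are then independent under $P_S$, with mean $t$ on the sample and $t'$ elsewhere. By Hoeffding's inequality and (13), for $k\ne l$,
$$D(w_k,w_l)\to2t(1-t),\qquad G_S(w_k)\to t'-t=\frac{c_+t(1-t)}{1+c_+t}.$$

The map $(f_i)\mapsto(1-f_i)$ exchanges the unperturbed laws of the loss vector for $t$ and $1-t$. It preserves $D$, and hence the law of the increments of $Y$. So the distance matrices have the same law when the $z_i$ are distinct. ∎

*Proof of Proposition 5.2.* We use a version of the random energy model. Put $u:=c_-/(32h_{T-1})\le\min(1,\lambda)/32$ and $N:=\lceil e^{nu^2}\rceil$. Let the prior be uniform on $\{1,\dots,N\}$, let $z$ be uniform on $\{0,1\}^N$, and let $\ell(w,z)=z_w$.

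By Hoeffding's inequality and union bounds, with probability tending to one, all distinct hypotheses satisfy $D\ge1/4$ and all gaps are at most $u$.

The gaps are independent. Each is at least $u/2$ with probability $e^{-n(I+o(1))}$, where
$$I=\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1-u}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le\log(1+u^2)<u^2.$$
So some gap is at least $u/2$, with probability tending to one. Then $P_S(G_S<u/4)\le Ne^{-\lambda nu/4}$, which is exponentially small. By (13), $G_S(w_1)\in[u/4,u]$ with probability tending to one.

Let $\alpha:=\mathcal L_n(D_{12}>0)$. Since $\bar V\ge\alpha/8$, Lemma B.6 gives $\alpha h_{T-1}\le1/4+o_P(1)$. On arrays with entries in the closed set $\{0\}\cup[1/4,1]$, the indicators $\mathbf 1\{D_{kl}=0\}$ are continuous. Lemma B.4 and (9) therefore give
$$\mathcal L_n(K_T(0)=1)=\prod_{m=1}^{T-1}\Big(1-\frac\alpha m\Big)+o_P(1)\ge\frac34-o_P(1).$$
This proves part 1.

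Let $m_*$ be the mass of the largest atom of $\widetilde P_S$. Then $V(\widetilde P_S)\le\frac12(1-m_*^2)\le1-m_*$. Given $\widetilde P_S$, all iterates coincide with probability at most $m_*^{T-1}\le e^{-(T-1)V(\widetilde P_S)}$. Hence
$$\mathbb P\Big(V(\widetilde P_S)\le\frac2{T-1}\Big)\ge\frac34-e^{-2}-o(1)>\frac12$$
for large $n$. Since $V(\widetilde P_S)=\frac1n\sum_i\mathrm{Var}_{\widetilde P_S}(f_i)$, this proves part 2. ∎
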